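# The Inverse Simpson Paradox for Ordered Tables

Claude

*Autonomous unpublished manuscript*

## (How many classes does it take to turn a trend around?)

**Abstract.** A comparison of two treatments can be reversed by splitting the subjects into two classes. We ask how many classes are needed to reverse every odds ratio of a dose–response table. For an $n\times n$ table with common local odds ratio $\theta>1$, two classes suffice exactly when $\theta<\sec^2(\pi/(2n-2))$. This is one case of an exact criterion that also covers all increasing $3\times3$ tables. Stronger trends can require arbitrarily many classes. For finely sampled smooth trends of growing strength, we find the exact asymptotic number when the classes are themselves ordered. It is given by a longest-path problem. Dropping the ordering saves asymptotically less than 0.3%.

## 1. Introduction

A response that improves steadily with the dose is commonly felt to be harder to explain away than a difference between two groups. The two-group difference certainly offers little resistance. Percus and Percus [1] pointed out that the Simpson paradox [2] can be run backwards: given the pooled data, one can devise two classes of subjects in each of which the loser wins. Can the same be done to a trend? Table 1 is an artificial example in which it can.

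*Table 1: A Reversed Trend (numbers of patients worse, unchanged, better)*

| Dose | Class 1 | Class 2 | Total |
|---|---|---|---|
| Low | 891, 540, 200 | 9, 60, 200 | 900, 600, 400 |
| Medium | 540, 300, 60 | 60, 300, 540 | 600, 600, 600 |
| High | 200, 60, 9 | 200, 540, 891 | 400, 600, 900 |

In the total, each block of two adjacent doses and two adjacent responses has odds ratio 1.5. Within either class, all such ratios are below 1. Now change the totals 900 to 1200 and 400 to 300, so that the ratio becomes 2. We shall see that *no* division into two classes reverses this table, or any multiple of it. The question is then how many classes it takes.

Decompositions of $2\times2$ tables have been optimized [3] and counted [4]. The closest work we know is that of Linusson and Stamps [5], who determine which patterns of association can change when two $2\times2\times2$ tables are added. Their obstructions depend on the signs of the associations, while ours depend on their strength.

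If one asks for independence within each class, the number of classes is the nonnegative rank [6]. Katkova and Vishnyakova [7] showed that a positive $n\times n$ table whose local odds ratios exceed $4\cos^2(\pi/(n+1))$ is nonsingular, so that it needs $n$ such classes. Their constant will reappear here. Reversed classes, however, can each have full rank, and so a different argument is required.

## 2. Inverse Simpson for Ordered Tables

Let $M=(M_{il})$ be an $r\times c$ table of positive numbers, with $r,c\ge2$. For cells $z=(i,l)$ and $z'=(i',l')$, write $z\prec z'$ if $i<i'$ and $l<l'$. The other two corners of the block are $w=(i,l')$ and $w'=(i',l)$, and its odds ratio is

$$\theta(z,z')=\frac{M(z)M(z')}{M(w)M(w')}.\tag{2.1}$$

When $z'=(i+1,l+1)$, the block is *local*, and we write $\theta_{il}$. Every odds ratio is the product of the local ones inside its block. **We assume throughout that $M$ is increasing: all $\theta_{il}>1$.** A *chain* is a sequence $z_1\prec\dots\prec z_n$.

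A *reversal by $k$ classes* is a decomposition $M=M_1+\dots+M_k$ into positive tables all of whose odds ratios are below 1. In terms of the shares $\pi_j(z)=M_j(z)/M(z)$, which add up to 1 in each cell, we require

$$\theta(z,z')\,\pi_j(z)\pi_j(z')<\pi_j(w)\pi_j(w').\tag{2.2}$$

It is enough to check (2.2) on local blocks. Multiplying rows or columns of $M$ by constants changes nothing, and a reversal of $M$ also reverses its subtables.

Classes are most plausible when they look like grades of a single condition, from poor to good. We call a reversal *graded* if, for a suitable numbering, each $\pi_{j+1}/\pi_j$ is nondecreasing in both $i$ and $l$. Let $K$ be the least number of classes in a reversal, and $K^*$ the least number in a graded one. Then

$$2\le K\le K^*\le\min(r,c).\tag{2.3}$$

For the last inequality, take $\pi_j(i,l)$ proportional to $\epsilon^{(c+1)(i-j)^2+(i-j)l}$, for $j=1,\dots,r$. These weights are graded and have local odds ratio $\epsilon$. Their sum tends to 1 in each cell as $\epsilon\to0$, so (2.2) holds for small $\epsilon$. Rows and columns can be interchanged. In particular, two classes always do if either dose or response is binary.

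We need not insist on whole subjects. If an integer table has a reversal, multiply it by a large integer $N$ and round the classes, keeping the totals. The within-class log odds ratios approach negative limits, while their standard errors are $O(N^{-1/2})$. The reversed conclusions therefore reach any desired significance. Nor would empty cells reduce $K$: if nonnegative $M_j$ satisfy the strict inequalities (2.2), so do the positive tables $(1-k\epsilon)M_j+\epsilon M$ for small $\epsilon$. Our lower bounds on $K$ thus hold at every sample size.

All of our lower bounds start from one observation. Attach to each cell the unit vector

$$v(z)=\bigl(\pi_1(z)^{1/2},\dots,\pi_k(z)^{1/2}\bigr).$$

Taking square roots in (2.2) and summing over $j$ gives

$$v(z)\cdot v(z')<\theta(z,z')^{-1/2}\,v(w)\cdot v(w')\le\theta(z,z')^{-1/2}.\tag{2.4}$$

This is an inequality form of the cut-and-paste property of Hellinger distance [8], which has been used to bound nonnegative rank [9]. It says that $v$ must keep turning as we climb a chain. With few classes, it runs out of room.

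## 3. The Limit of Two Classes

**Theorem 1.** *If two classes reverse $M$, then the reversal is graded, and every chain satisfies*

$$\sum_a\arccos\theta(z_a,z_{a+1})^{-1/2}<\frac\pi2.\tag{3.1}$$

*Suppose that $M$ is $n\times n$, and that either $n=3$ or*

$$(\ln\theta_{il})^2\le\ln\theta_{ii}\,\ln\theta_{ll}\quad\text{for all }i,l.\tag{3.2}$$

*Then two classes can reverse $M$ if and only if*

$$\sum_{i=1}^{n-1}\arccos\theta_{ii}^{-1/2}<\frac\pi2.\tag{3.3}$$

*Necessity.* Put $p=\pi_2$. On a local block, divide (2.2) by $\pi_j(z)$ and add over $j=1,2$:

$$1<\theta(z,z')<1+\frac{(p(w)-p(z))(p(w')-p(z))}{p(z)(1-p(z))}.\tag{3.4}$$

Hence $p(w)$ and $p(w')$ lie strictly on the same side of $p(z)$, a familiar feature of the $2\times2$ paradox (compare [5, Lemma 5.1]). In the same way they lie on the same side of $p(z')$. They cannot both be below both $p(z)$ and $p(z')$, by (2.2) for $p$. They cannot both be above, by (2.2) for $1-p$.

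So $p$ increases along all four edges of the block, or decreases along all four. Neighboring blocks share an edge, so the direction is the same throughout the table. After renumbering the classes, $p$ increases and the reversal is graded.

Now write $v=(\cos\alpha,\sin\alpha)$, with $0<\alpha<\pi/2$. The angle $\alpha$ increases along a chain. By (2.4), each step exceeds $\arccos\theta(z_a,z_{a+1})^{-1/2}$, which proves (3.1).

*Sufficiency.* By (3.3), we can choose $0<\alpha_1<\dots<\alpha_n<\pi/2$ with

$$h_i\equiv\alpha_{i+1}-\alpha_i>\arccos\theta_{ii}^{-1/2}.$$

Take

$$\pi_1(i,l)=\frac{\cos\alpha_i\cos\alpha_l}{\cos(\alpha_i-\alpha_l)},\qquad
\pi_2(i,l)=\frac{\sin\alpha_i\sin\alpha_l}{\cos(\alpha_i-\alpha_l)}.\tag{3.5}$$

Both classes then have local odds ratios $\theta_{il}D_{il}$, where

$$D_{il}=\frac{\cos(\alpha_i-\alpha_{l+1})\cos(\alpha_{i+1}-\alpha_l)}{\cos(\alpha_i-\alpha_l)\cos(\alpha_{i+1}-\alpha_{l+1})}
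=1-\frac{\sin h_i\sin h_l}{\cos(\alpha_i-\alpha_l)\cos(\alpha_{i+1}-\alpha_{l+1})}.\tag{3.6}$$

On the diagonal, $D_{ii}=\cos^2h_i<1/\theta_{ii}$. For $i<l$, we have $\alpha_l-\alpha_i\ge h_i$ and $\alpha_{l+1}-\alpha_{i+1}\ge h_l$. Since $D$ is symmetric, it follows that

$$D_{il}\le1-\tan h_i\tan h_l\le\exp(-\tan h_i\tan h_l)\qquad(i\ne l).$$

But $\tan^2h_i>\theta_{ii}-1\ge\ln\theta_{ii}$, so (3.2) gives $D_{il}<1/\theta_{il}$.

If $n=3$, we instead choose $h_1+h_2$ close to $\pi/2$. Then $D_{12}=D_{21}=\cos(h_1+h_2)/(\cos h_1\cos h_2)$ is as small as we please, and (3.2) is not needed. ∎

For $3\times3$ tables, the criterion reduces to

$$K=2\iff\frac1{\theta_{11}}+\frac1{\theta_{22}}>1,\tag{3.7}$$

which proves the assertion of Section 1. For an $n\times n$ table with *uniform association* [10], meaning that all $\theta_{il}=\theta$, it becomes

$$K=2\iff\theta<\sec^2\frac{\pi}{2(n-1)}.\tag{3.8}$$

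The thresholds for $n=3,4,5$ are $2$, $4/3$ and $4-2\sqrt2\approx1.17$. Quite modest trends are therefore out of reach of two classes.

Eq. (3.8) also tells us how emphatic the reversal can be. To bring all within-class local odds ratios below $1/\eta$, where $\eta\ge1$, is to solve (2.2) with $\eta\theta$ in place of $\theta$. This is possible exactly when $\eta\theta$ is below the threshold.

## 4. Number of Classes Required

With more than two classes, there is no single angle to follow. We consider instead the Gram matrix of a chain,

$$G=(g_{ab}),\qquad g_{ab}=v(z_a)\cdot v(z_b).\tag{4.1}$$

Its rank is at most $k$, whatever the ranks of the $M_j$. Its diagonal entries are 1, and its other entries are limited by (2.4). Appendix A shows that $G$ is positive definite in each of the following situations.

**Theorem 2.** *Let $z_1\prec\dots\prec z_n$ be a chain, $n\ge2$.*

*a) If $\theta(z_a,z_{a+1})\ge4\cos^2(\pi/(n+1))$ for all $a$, then $K^*\ge n$.*

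*b) If $\theta(z_a,z_b)\ge4.031^{(b-a)^2}$ for all $a<b$, then $K\ge n$.*

Suppose, for example, that every local odds ratio is at least $4.031$. Applying b) to the cells $(a,a)$ shows that $K=\min(r,c)$. One can then do no better than to give each dose, or each response, a class essentially to itself.

## 5. Realizations of the Reversal

We now construct classes to match these bounds. Each cell receives a score $t$, and its subjects are shared between the two classes whose numbers are nearest to $t$. The share of class $j$ is $F(t-j)$, where

$$F(s)=\begin{cases}2^{-4s^2},&|s|\le\frac12,\\ 1-2^{-4(1-|s|)^2},&\frac12\le|s|\le1,\\ 0,&|s|\ge1.\end{cases}\tag{5.1}$$

Since $F(s)+F(s-1)=1$ on $[0,1]$, we have $\sum_{j=1}^kF(t-j)=1$ for $1\le t\le k$. On $(-1,1)$, the function $\psi=-\ln F$ is continuously differentiable. Away from $s=\pm\frac12$, it satisfies

$$\psi''\ge4\ln4,\qquad|\psi'|\le\tfrac12\psi''.\tag{5.2}$$

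These shares leave empty cells, but the cells can be filled. Appendix B proves (5.2) and the following rule.

**Lemma.** *Let $t$ be a function on the cells, with values in $[1,k]$, strictly increasing in $i$ and in $l$. Suppose that*

$$\theta(z,z')F(t(z)-j)F(t(z')-j)<F(t(w)-j)F(t(w')-j)\tag{5.3}$$

*for every local block and every $j$ such that $|t-j|<1$ at all four corners. Then $K^*\le k$.*

A first application, also in Appendix B, shows that Theorem 2a) is sharp. For an $n\times n$ table with uniform association,

$$K^*=n\iff\theta\ge4\cos^2\frac\pi{n+1}.\tag{5.4}$$

Next consider the standard linear-by-linear model of a trend,

$$M_{il}=A_iB_l\,e^{x_iy_l},\tag{5.5}$$

with strictly increasing scores $x_i$ and $y_l$. Let $\Omega$ be the odds ratio of the four extreme corners. By shifting the scores, and scaling them by reciprocal factors, we arrange that both sets run from $0$ to $L=(\ln\Omega)^{1/2}$.

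**Theorem 3.** *For a table (5.5) of any shape, and $k\ge2$:*

*a) If $\Omega\le e^{\pi^2/4}\approx11.79$, then $K=2$. No larger constant serves for all scores.*

*b) If $\Omega<4^{(k-1)^2}$, then $K^*\le k$.*

*c) Suppose both sets of scores include $0,L/k,2L/k,\dots,L$. Then $\Omega\ge4^{k^2}$ implies $K^*>k$, and $\Omega\ge4.031^{k^2}$ implies $K>k$.*

*Proof.* For a), enlarge the table so that both rows and columns use the union of the two sets of scores. Let the successive gaps be $d_i$. Then $\ln\theta_{il}=d_id_l$, so (3.2) holds. Since $\cos d<e^{-d^2/2}$ on $(0,\pi/2]$, the sum in (3.3) is less than $\sum d_i=L\le\pi/2$. The constant is best possible because, by (3.8), the threshold for $n$ equally spaced scores is

$$\left(\sec^2\frac{\pi}{2(n-1)}\right)^{(n-1)^2}\longrightarrow e^{\pi^2/4}.$$

For b), take $t=1+(k-1)(x+y)/2L$. By (5.2), almost everywhere in the region $|t-j|<1$,

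$$\partial_x\partial_y\,\psi(t-j)\ge(k-1)^2\ln4/L^2>1.$$

Integration over a local block gives (5.3).

For c), apply Theorem 2 to the $k+1$ cells with scores $(aL/k,aL/k)$. ∎

As an illustration, tabulate a bivariate normal density with correlation $\rho>0$, on a grid extending two standard deviations to each side of the means. This is of the form (5.5), with $\ln\Omega=16\rho/(1-\rho^2)$. Two classes suffice for all such grids only up to $\rho\approx.151$. At $\rho=.9$, nine classes always suffice, and at least eight are needed if the grid includes seven equal steps on each axis.

Finally, let the strength of the trend vary across the table:

$$M_{il}=A_iB_l\,e^{\lambda\phi(x_i,y_l)}.\tag{5.6}$$

Here the scores increase from 0 to 1, and $\phi$ is a fixed $C^2$ function on the closed unit square with $\mu\equiv\phi_{xy}>0$. Define

$$\Lambda=\sup\int\bigl(\mu(x,y)\,\dot x\,\dot y\bigr)^{1/2}ds,\tag{5.7}$$

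the supremum being over polygonal paths from $(0,0)$ to $(1,1)$ along which neither coordinate decreases. Deuschel and Zeitouni [11] met this variational problem in studying longest increasing subsequences of random points. It also governs our problem.

**Theorem 4.** *In (5.6), let $\lambda\to\infty$, with the largest gap between successive scores $o(\lambda^{-1/2})$. Then*

$$K^*=(1+o(1))\,\Lambda\left(\frac{\lambda}{\ln4}\right)^{1/2},\tag{5.8}$$

*and*

$$K^*\ge K\ge(1-o(1))\,\Lambda\left(\frac{\lambda}{\ln4.031}\right)^{1/2}.\tag{5.9}$$

*In particular, $\liminf K/K^*>.997$.*

The proof is in Appendix C. Together with Theorem 2a), it gives (5.8) a simple meaning. The least number of graded classes asymptotically equals the greatest number of steps in a chain each of whose steps has odds ratio at least 4.

## 6. Concluding Remarks

The feeling that a trend is harder to explain away has an exact counterpart. Once dose and response both have three or more levels, a two-class reversal can be ruled out from the pooled data alone, with no assumption about how the classes were chosen. For the finely sampled smooth trends of Theorem 4, the number of classes needed grows as the square root of the log odds ratio.

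Some matters are not settled here. We have not closed the gap between 4 and 4.031 for ungraded classes. We have shown the chain condition (3.1) to be sufficient only for the tables named in Theorem 1. And our lower bounds concern the reversal of *every* odds ratio. They do not apply to someone content to reverse a single summary, such as a correlation coefficient.

## Appendix A. Restrictions on the Matrix (4.1)

**Graded classes.** Put $\gamma=2\cos(\pi/(n+1))$ and $u_a=\sin(a\pi/(n+1))$. Then

$$u_0=u_{n+1}=0,\qquad u_{a-1}+u_{a+1}=\gamma u_a,\tag{A.1}$$

and $u_{a+1}/u_a$ decreases for $1\le a\le n$.

Since the reversal is graded, the matrix with rows $v(z_a)$ has nonnegative $2\times2$ minors. By the Cauchy–Binet formula, so does $G$. Thus, for $a\le b$,

$$g_{a,b+1}\le g_{ab}\,g_{b,b+1}<g_{ab}/\gamma,\qquad
g_{a-1,b}\le g_{a-1,a}\,g_{ab}<g_{ab}/\gamma,\tag{A.2}$$

whenever the indices lie between 1 and $n$. The strict inequalities come from (2.4) and the hypothesis of Theorem 2a).

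Set $H_{ab}=u_au_bg_{ab}$, taken to be 0 if an index is $0$ or $n+1$. For $1\le a\le b\le n$, define

$$W_{ab}=H_{ab}-H_{a-1,b}-H_{a,b+1}+H_{a-1,b+1}.$$

By (A.2) and (A.1),

$$W_{ab}\ge H_{ab}\left(1-\frac{u_{a-1}}{\gamma u_a}-\frac{u_{b+1}}{\gamma u_b}\right)
\ge H_{ab}\left(1-\frac{u_{a-1}+u_{a+1}}{\gamma u_a}\right)=0.\tag{A.3}$$

The first inequality is strict when $a=b$, because at least one of $a\pm1$ lies between 1 and $n$.

Telescoping gives $H_{ab}=\sum_{a'\le a,\,b'\ge b}W_{a'b'}$ for $a\le b$. Therefore, for every real vector $\xi\ne0$,

$$\sum_{a,b}H_{ab}\xi_a\xi_b=\sum_{a\le b}W_{ab}(\xi_a+\dots+\xi_b)^2>0.\tag{A.4}$$

Hence $H$ and $G$ are positive definite, and $k\ge n$.

**Arbitrary classes.** Put $q=4.031^{-1/2}$ and $Q_{ab}=q^{(a-b)^2}$. Under the hypothesis of Theorem 2b), $0\le g_{ab}\le Q_{ab}$. Split a real vector into its positive and negative parts, $\xi=\xi_+-\xi_-$. Since $g_{aa}=1$,

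$$\xi^TG\xi\ge\|\xi\|^2-2\,\xi_+^TQ\,\xi_-.\tag{A.5}$$

The eigenvalues of the Toeplitz matrix $Q$ lie between the extreme values of its symbol. By the Jacobi triple product, that symbol is

$$\Theta(\omega)=\sum_{m=-\infty}^{\infty}q^{m^2}\cos m\omega
=\prod_{m\ge1}(1-q^{2m})(1+2q^{2m-1}\cos\omega+q^{4m-2}).$$

It is largest at $\omega=0$ and smallest at $\omega=\pi$. The vectors $\xi_++\xi_-$ and $\xi$ have the same norm, so

$$\begin{aligned}4\,\xi_+^TQ\,\xi_-&=(\xi_++\xi_-)^TQ(\xi_++\xi_-)-\xi^TQ\xi\\
&\le(\Theta(0)-\Theta(\pi))\|\xi\|^2=4(q+q^9+q^{25}+\cdots)\|\xi\|^2.\end{aligned}$$

Now $q<.49808$, and the remaining terms of the series add up to less than $.00189$. Hence

$$\xi^TG\xi\ge6\times10^{-5}\,\|\xi\|^2,\tag{A.6}$$

whatever the length of the chain. This completes the proof of Theorem 2.

## Appendix B. Verification of (5.2)–(5.4)

**The inequalities (5.2).** Put $\kappa=4\ln4$. For $|s|<\frac12$, we have $\psi=\kappa s^2/2$, and both are immediate. For $\frac12<|s|<1$, put $\sigma=1-|s|$ and $b=\kappa\sigma^2/2<\ln2$. Then $\psi=-\ln(1-e^{-b})$, and

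$$|\psi'|=\frac{\kappa\sigma}{e^b-1},\qquad
\psi''=\kappa\,\frac{2be^b-(e^b-1)}{(e^b-1)^2}\ge\frac{\kappa}{e^b-1},\tag{B.1}$$

since $be^b\ge e^b-1$. As $e^b-1<1$ and $\sigma<\frac12$, (5.2) follows. The two expressions for $\psi'$ agree at $|s|=\frac12$, so $\psi$ is convex on $(-1,1)$.

**The Lemma.** Define

$$F_A(s)=\begin{cases}F(s),&|s|<1,\\ \exp(-e^{A|s|}),&|s|\ge1,\end{cases}
\qquad\pi_j=\frac{F_A(t-j)}{\sum_{m=1}^kF_A(t-m)}.\tag{B.2}$$

These shares are positive. As $A\to\infty$, the denominator tends to 1 in every cell.

Suppose $s_1$ and $s_2$ lie strictly between $s_0$ and $s_3$, and consider

$$\frac{F_A(s_0)F_A(s_3)}{F_A(s_1)F_A(s_2)}.\tag{B.3}$$

Let $s^*=\max(|s_0|,|s_3|)$, so that $|s_1|,|s_2|<s^*$. If $s^*<1$, then (B.3) equals the same expression in $F$. If $s^*\ge1$, it tends to 0, because $e^{As^*}$ outgrows $e^{A|s_1|}+e^{A|s_2|}$.

Apply this to the four values of $t-j$ on a local block. In the first case (5.3) applies, and in the second the ratio tends to 0. Either way, (2.2) holds for large $A$.

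Next let $t<t'$ be the scores of two cells, and take

$$s_0=t-j-1,\quad s_1=t-j,\quad s_2=t'-j-1,\quad s_3=t'-j.$$

Here $s_0+s_3=s_1+s_2$. So (B.3) is either at most 1, by convexity of $\psi$, or tends to 0. For large $A$, the ratio $\pi_{j+1}/\pi_j$ is therefore no greater at $t$ than at $t'$. There are finitely many conditions in all, so one value of $A$ gives a graded reversal.

**The equivalence (5.4).** If $\theta\ge\gamma^2$, then Theorem 2a) and (2.3) give $K^*=n$. Suppose then that $1<\theta<\gamma^2$, which forces $n\ge3$. We give the cell $(i,l)$ the score $t_{i+l}$, defined as follows.

For $1\le a\le n$, choose $t_{2a}\in[a-1,a]$ so that

$$F(t_{2a}-a)=\frac{u_{a+1}}{\gamma u_a},\qquad F(t_{2a}-a+1)=\frac{u_{a-1}}{\gamma u_a}.\tag{B.4}$$

The two conditions agree by (A.1). They give $t_2=1$, $t_{2n}=n-1$, and $a-1<t_{2a}<a$ otherwise. Put $t_{2a+1}=a$, except that $t_3=1+\delta$ and $t_{2n-1}=n-1-\delta$. For small $\delta>0$, the scores increase strictly and lie in $[1,n-1]$.

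A local block has scores $t_{m-1},t_m,t_m,t_{m+1}$. There are two cases.

- If $m=2a+1$, only $j=a$ needs checking. As $\delta\to0$, the ratio $F(t_{m-1}-j)F(t_{m+1}-j)/F(t_m-j)^2$ tends to $\gamma^{-2}<1/\theta$, by (B.4).
- If $m=2a$, only $j=a-1$ or $j=a$ can need checking. One factor in the numerator of that ratio tends to $F(\pm1)=0$, while the denominator is fixed and positive.

Thus (5.3) holds for small $\delta$, and $K^*\le n-1$.

## Appendix C. Derivation of (5.8) and (5.9)

Fix a small $\epsilon>0$.

**Lower bounds.** Take a nearly optimal path in (5.7) and subdivide it finely. Discard its horizontal and vertical segments, and shorten the others slightly. They are then the diagonals of finitely many rectangles $R_\nu$, each separated from the next by a positive gap in both coordinates. By uniform continuity of $\mu$, we can arrange that

$$\sum_\nu(\mu_\nu|R_\nu|)^{1/2}>\Lambda-\epsilon,\tag{C.1}$$

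where $\mu_\nu$ is the minimum of $\mu$ on $R_\nu$ and $|R_\nu|$ is its area.

Let $\theta_0$ be 4 or 4.031. Divide the diagonal of $R_\nu$ into

$$n_\nu=\left\lfloor(1-\epsilon)\left(\lambda\mu_\nu|R_\nu|/\ln\theta_0\right)^{1/2}\right\rfloor$$

equal steps. Move each of the $n_\nu+1$ points to a nearest grid point in $R_\nu$. The steps are of order $\lambda^{-1/2}$, and the moves are $o(\lambda^{-1/2})$. So for large $\lambda$, every step keeps at least a fraction $1-\epsilon$ of its width and of its height. The log odds ratio of a block is the integral of $\lambda\mu$ over it, and hence within one rectangle

$$\theta(z_a,z_b)\ge\theta_0^{(b-a)^2}.\tag{C.2}$$

Points from different rectangles have odds ratio at least $e^{\beta\lambda}$, for some $\beta>0$ independent of $\lambda$. All the points together form a chain.

With $\theta_0=4$, Theorem 2a) gives $K^*\ge\sum n_\nu$ for large $\lambda$.

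With $\theta_0=4.031$, consider the matrix $G$ of any reversal. Each of its diagonal blocks satisfies (A.6). The remaining entries are at most $e^{-\beta\lambda/2}$, and $G$ has $O(\lambda^{1/2})$ rows. Hence $G$ is positive definite for large $\lambda$, and $K\ge\sum n_\nu$.

By (C.1), letting $\epsilon\to0$ gives the lower bounds in (5.8) and (5.9).

**Upper bound.** We first construct a smooth function $\tau$ on the square with

$$0\le\tau\le\Lambda,\qquad\tau_x,\tau_y>0,\qquad4\tau_x\tau_y\ge(1-\epsilon)\mu.\tag{C.3}$$

Let $T(z)$ be the supremum in (5.7) for paths ending at $z$. It lies between 0 and $\Lambda$. It is nondecreasing in each coordinate, and hence Lebesgue measurable. Appending a segment to a path shows that, for $a,b\ge0$,

$$T(z+(a,b))-T(z)\ge(ab\min\mu)^{1/2},\tag{C.4}$$

the minimum being over that segment.

Take a smooth probability density $\chi$ with compact support in the open square, and put

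$$\tau(z)=\int T((1-\delta)z+\delta\zeta)\,\chi(\zeta)\,d\zeta.$$

This is a rescaled convolution, so it is smooth up to the boundary, and $0\le\tau\le\Lambda$. For small $\delta$, (C.4) and the uniform continuity of $\mu>0$ give

$$a\tau_x+b\tau_y\ge((1-\epsilon)\mu\,ab)^{1/2}\qquad\text{for all }a,b>0.$$

This holds in the interior, and by continuity on the boundary. It forces $\tau_x,\tau_y>0$. The choice $a=\tau_y$, $b=\tau_x$ then gives (C.3).

Now use the score

$$t=1+C\tau,\qquad C=\frac1{1-\epsilon}\left(\frac\lambda{\ln4}\right)^{1/2},\qquad k=\lceil C\Lambda\rceil+1.$$

If $|t-j|<1$ at the corners of a local block, the same holds throughout its rectangle, since $t$ is increasing. On that rectangle $\psi(t-j)$ has Lipschitz first derivatives. By (5.2), almost everywhere on it,

$$\partial_x\partial_y\,\psi(t-j)=C^2\psi''\tau_x\tau_y+C\psi'\tau_{xy}
\ge C^2\psi''\left(\tau_x\tau_y-\frac{|\tau_{xy}|}{2C}\right).\tag{C.5}$$

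The function $\tau$ is fixed, while $C\to\infty$. So by (5.2) and (C.3), the right side is at least $(1-o(1))\lambda\mu/(1-\epsilon)$, uniformly in the point and in $j$. For large $\lambda$ this exceeds $\lambda\mu$, and integration over the rectangle gives (5.3).

The Lemma now yields $K^*\le\lceil C\Lambda\rceil+1$. Letting $\epsilon\to0$ completes the proof of Theorem 4.
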